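# No Diet for Accumulators: Near-Optimal Worst-Case Bounds for Integer and Binary Matrix Multiplication With Arbitrary Decoders

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article determines, up to lower order terms, how wide the accumulators of a low-precision matrix multiplication must be in the worst case. Rows and columns of dimension $n$ are encoded separately, in any way, as integer vectors. Then $s\le n$ dot products of total length $k$ are accumulated modulo $2^w$, and any function of the $s$ results is returned. We prove that an error of at most $2^{-b}\|A\|_F\|B\|_F$ for all $A$ and $B$, with $b\ge10$, forces**

$$w\ \ge\ b/s+\log_2(n/s)-O\big(\log b+\log\log(b+k/n)\big).$$

**Digit splitting with $k=O(nb^2)$ matches this bound to within $O(\log b)$. For XOR/POPCOUNT pipelines with $s\le b$ population counts and any decoder, the optimal code length is $n2^{b/s}$ up to a factor polynomial in $b$. These bounds tolerate a failure probability of $e^{-n}$ per entry, but do not cover a constant failure probability. For one population count and no failures, the optimal length is $\Theta(n2^b)$. The main tool shows that a low-rank matrix indexed by the sphere, over any field, cannot vanish on a narrow range of angles unless it almost always vanishes on a wide one.**

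***Index Terms*— Accumulators, binary embeddings, lower bounds, matrix multiplication.**

## I. Introduction

Matrix products are increasingly computed on hardware built for short integers or single bits. Such a computation has three stages. Each row and column is encoded once, a few integer dot products are accumulated for each output entry, and the accumulators are converted back to a real number.

The Mediterranean matrix multiplication ($M^3$) of Eshkiki, Mora, and Xie [1] shows how much freedom the outer stages offer. Its codes record sides of random hyperplanes, its middle stage is a single XOR/POPCOUNT, and its decoder is a cosine. Neither end resembles positional arithmetic. However, each extra bit of precision costs four times as many planes, a limitation that its authors point out. This raises the question of how much precision *any* encoders and *any* decoder can extract from a given set of accumulators.

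Ordinary fixed-point arithmetic uses about $b+\log_2n$ accumulator bits for $b$ bits of precision. If the work is divided among a few accumulators, each pays the $\log_2n$ overhead again. Counting does not explain this overhead, since $b$ bits of output only call for $b$ bits of storage. One might hope to recover it through lattice codes, deliberate overflow, or table lookup.

We prove that this cannot be done in the worst case. Up to lower order terms, each of $s$ accumulators of width $w$ contributes only $w-\log_2(n/s)$ bits of precision. Section III proves this law. Section IV derives the tradeoff between code length, precision, and number of population counts in binary layers, and finds the exact order of the optimal length for the architecture of the $M^3$.

The following symbols are used throughout.

1) $A,B,C$: Matrices with $C\simeq AB$. The rows of $A$ are $A_i$, and the columns of $B$ are $B_j$.
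2) $n\ge2$: Inner dimension. The unit sphere of $\mathbb R^n$ is $S$.
3) $b\ge10$: Integer number of bits of precision.
4) $s$: Number of accumulators, also called registers.
5) $w_j,k_j$: Width of register $j$ and length of its dot product, with $k=\sum_jk_j$.
6) $K$: Total number of bits in a binary code.
7) $\log,\ln$: Binary and natural logarithms.
8) $c,c_0,C_0,C_1$: Positive absolute constants. All implied constants are also absolute.

## II. Related Work

### A. Advances in Low-Precision Matrix Multiplication

Sketching shortens the inner dimension of a product [2]. The $M^3$ also reduces each sample to one bit, using the hyperplane principle of [3] and [4]. Higher precision is usually obtained by splitting operands into digits, as in the Ozaki scheme [5] and bit-serial hardware [6]. Ozaki Scheme II [7] instead multiplies residues and uses Chinese remaindering as a nonlinear decoder. Unary and dithered bitstreams multiply scalars with a single counter [8], [9]. The integer versions of these methods fit the model of Section III.

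### B. Compression of Vectors and Neural Networks

Binary networks [10] reduce operand sizes, while WrapNet [11] and A2Q [12] train networks to run with narrow accumulators. The fundamental limits known to us mainly concern storage. Inner products with error $2^{-b}$ require $nb\pm O(n)$ bits per vector [13], [14], and rate-distortion bounds for matrix products are given in [15]. These results let the decoder read both codes in full, so they do not capture the cost of passing through an accumulator.

For Hamming decoding, $O(n4^b)$ random hyperplanes handle all pairs of vectors [16]. Lower bounds are known for hyperplane codes [17] and for embeddings of finite sets [18]. Using different encoders on the two sides can shorten codes [19]. For arbitrary encoders and decoders on the sphere, we know of no earlier length bound beyond the storage bound and the count of possible outputs.

### C. Rank Arguments and Forbidden Angles

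We use the binomial polynomials modulo a prime of Frankl and Wilson [20]. Applied directly to nearly orthogonal vectors, their method shows that $w$ must be at least about $\log(n/s)$. Counting shows that $w\ge b/s$. Our contribution is that these two costs *add*.

Theorem 4 is related to results showing that two large sets realize many angles [21]–[23]. Those results concern the support of a rank-one matrix, and hypercontractivity is used for that purpose in [22]. We need exponentially large rank over $\mathbb F_2$. Lemma 8 is a quantitative form of the known smoothness of positive definite functions on spheres [24]. Our upper bounds combine standard devices: Kashin representations [25], [26], digit splitting, and unary codes.

## III. The Useful Bits of an Accumulator

A *kernel* consists of encoders $f_j,g_j:S\to\mathbb Z^{k_j}$, for $1\le j\le s$, and a real-valued decoder $\varphi$. On input $(x,y)$, it returns $\varphi(t_1,\dots,t_s)$, where

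$$t_j=\langle f_j(x),g_j(y)\rangle\bmod 2^{w_j}.\tag{1}$$

A signed or unsigned register that never overflows is a special case. There is no limit on the size of the operands or on the cost of encoding and decoding. All maps are Borel, and they may share a random seed.

The kernel is *$b$-bit accurate* if, for all $x,y\in S$,

$$\Pr\big(|\varphi(t_1,\dots,t_s)-\langle x,y\rangle|>2^{-b}\big)\le e^{-n}.\tag{2}$$

To multiply matrices, one applies the kernel to the normalized rows and columns and rescales by $\|A_i\|\|B_j\|$, as in [1]. For a deterministic kernel, (2) is equivalent to $\|C-AB\|_F\le2^{-b}\|A\|_F\|B\|_F$ for all $A$ and $B$. One direction follows by summing squares, and the other by taking one row and one column.

*Theorem 1:* Let $n\ge2$, $b\ge10$, and $1\le s\le n$.

1) Every $b$-bit accurate kernel with $s$ registers of width $w$ and total length $k$ satisfies
$$w\ge\frac bs+\log\frac ns-3\log b-\log\ln\Big(b+\frac kn\Big)-O(1).\tag{3}$$

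2) Some deterministic $b$-bit accurate kernel has at most $s$ registers, total length $O(nb^2)$, and width
$$w\le\frac bs+\log\frac ns+3\log b+O(1).\tag{4}$$

To prove (3), we fix the low-order bits of every register to a popular pattern. The inputs producing this pattern form the support of a low-rank matrix over $\mathbb F_2$. We show that this support still contains pairs at all angles in a fixed range, down to resolution $2^{-b}$. The high-order bits alone must then distinguish all these angles.

### A. Sampling Principles

A function $M(x,y)$ with values in a field has *rank at most $R$* if every $(R+1)\times(R+1)$ matrix $(M(x_i,y_j))$ is singular. We assume that $R\ge1$ and that the support $\{M\ne0\}$ is Borel.

Standard Gaussian vectors $Z,Z'$ are *$\rho$-correlated* if $Z'=\rho Z+\sqrt{1-\rho^2}\,Z''$, where $Z''$ is an independent copy of $Z$. Nelson's hypercontractive inequality [27] implies that, for all Borel sets $X,Y$,

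$$\Pr(Z\in X,\ Z'\in Y)^{1+|\rho|}\le\Pr(Z\in X)\Pr(Z'\in Y).\tag{5}$$

We first extend (5) from product sets to supports of low-rank matrices.

*Lemma 2:* Let $M$ have rank at most $R$. Let $p$ and $q$ be the probabilities that $M(Z,Z')\ne0$ for $\rho$-correlated and for independent standard Gaussian vectors, respectively. In any dimension, and for every integer $n\ge1$,

$$q\ge\frac{p^{1+|\rho|}}{64(n+2)^8R^2}-2^{-n}.\tag{6}$$

*Proof:* Let $\nu$ be any probability measure on the support of $M$, with marginals $\nu_1,\nu_2$. Draw $R+1$ independent pairs $(x_i,y_i)$ from $\nu$. The matrix $(M(x_i,y_j))$ is singular and has no zero on its diagonal, so it cannot be triangular. Hence some entry with $i<j$ is nonzero. There are at most $R^2$ such entries, and a union bound gives

$$(\nu_1\otimes\nu_2)(M\ne0)\ge R^{-2}.\tag{7}$$

We may assume $p\ge2^{-n}$, since (6) is otherwise trivial. For the correlated pair, put

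$$u(z)=\Pr(M\ne0\mid Z=z),\qquad v(z')=\Pr(M\ne0\mid Z'=z').$$

Both functions have mean $p$. The event $\{M\ne0,\ u(Z)\le p/4\}$ has probability at most $p/4$, and the same holds for $v$. Thus, with probability at least $p/2$, we have $M\ne0$ and $u,v\in(2^{-n-2},1]$.

Split this range into $n+2$ dyadic intervals. There are then sets $X=\{\alpha<u\le2\alpha\}$ and $Y=\{\alpha'<v\le2\alpha'\}$ such that

$$p':=\Pr(M\ne0,\ Z\in X,\ Z'\in Y)\ge\frac p{2(n+2)^2}.\tag{8}$$

Markov's inequality gives $\Pr(Z\in X)\le p/\alpha$ and $\Pr(Z'\in Y)\le p/\alpha'$. By (5), it follows that $\alpha\alpha'\le p^2/(p')^{1+|\rho|}$.

Let $\nu$ be the law of $(Z,Z')$ conditioned on the event in (8). Its marginals have densities at most $2\alpha/p'$ and $2\alpha'/p'$ with respect to Gaussian measure. Therefore, (7) yields

$$\frac1{R^2}\le\frac{4\alpha\alpha'}{(p')^2}\,q\le\frac{4p^2q}{(p')^{3+|\rho|}}.$$

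Substituting (8) and using $3+|\rho|\le4$ proves (6). □

We now move to the sphere. For $|a|<1$, let $\mu_a$ be the law of a uniformly random pair of unit vectors with inner product $a$. It is the unique law on such pairs that is invariant under the orthogonal group. For an interval $I$, let $\mu_I$ be the average of $\mu_a$ over uniform $a\in I$. Given $M$ on $S\times S$, write

$$p(a)=\mu_a(M\ne0),\qquad p(I)=\mu_I(M\ne0).$$

The next lemma transfers density from an interval to either half of it. The loss does not grow as the interval shrinks.

*Lemma 3:* Let $M$ have rank at most $R$ on $S\times S$. Let $I\subset[0,1/4]$ be an interval of length $2\ell$, and let $I'$ be one of its halves. If $2\ell\le r\le1/2$ and $nr^2\ge C_0$, with $C_0$ sufficiently large, then

$$p(I')\ge\frac{p(I)^{1+2r}}\Lambda-2e^{-nr^2/64},\qquad\Lambda=2^{13}(n+2)^8R^2.\tag{9}$$

*Proof:* Divide $I$ into 16 intervals of length $\ell/8$. One of them, $H$, has $p(H)\ge p(I)$. Let $a_H$ and $a'$ be the centers of $H$ and $I'$, and set

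$$\Delta=\ell/r\le1/2,\qquad\rho=(a_H-a')/\Delta.$$

Since $|a_H-a'|\le3\ell/2$, we have $|\rho|\le3r/2<1$.

Draw $\xi$ uniformly from $[a'-\ell/4,a'+\ell/4]$, and then draw $(x_0,y_0)$ from $\mu_{\xi/(1-\Delta)}$. This is well defined because $0\le\xi/(1-\Delta)\le1/2$. Let $Z,Z'$ be standard Gaussian vectors in the $(n-2)$-dimensional space orthogonal to $x_0$ and $y_0$, either $\rho$-correlated or independent. Define the unit vectors

$$x=\sqrt{1-\Delta}\,x_0+\sqrt\Delta\,\frac Z{\|Z\|},\qquad y=\sqrt{1-\Delta}\,y_0+\sqrt\Delta\,\frac{Z'}{\|Z'\|}.$$

Then $\langle x,y\rangle=\xi+\Delta\kappa$, where $\kappa$ is the cosine of the angle between $Z$ and $Z'$. In both cases, $\kappa$ is independent of $\xi$ and the law of $(x,y)$ is orthogonally invariant. Consequently,

$$\Pr(M(x,y)\ne0)=\mathbf E\,p(\xi+\Delta\kappa).\tag{10}$$

Call this probability $P$ in the correlated case and $Q$ in the independent case. Given $\kappa$, the variable $\xi+\Delta\kappa$ is uniform on an interval $I_\kappa$ of length $\ell/2$ centered at $a'+\Delta\kappa$.

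In the correlated case, divide $\|Z\|^2$, $\|Z'\|^2$, and $\langle Z,Z'\rangle$ by $n-2$. The results have means $1,1,\rho$ and variances at most $2/(n-2)$. For large $C_0$, Chebyshev's inequality puts all three within $r/32$ of their means with probability at least $1/2$. On that event, $|\kappa-\rho|\le r/8$. The center of $I_\kappa$ is then within $\ell/8$ of $a_H$, so $H\subset I_\kappa$. As $H$ occupies a quarter of $I_\kappa$,

$$P\ge p(H)/8\ge p(I)/8.\tag{11}$$

In the independent case, $\kappa$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-2}$. The standard cap bound $\Pr(|\kappa|>t)\le2e^{-(n-2)t^2/2}$ gives $\Pr(|\kappa|>r/4)\le2e^{-nr^2/64}$. When $|\kappa|\le r/4$, the interval $I_\kappa$ lies in $I'$ and occupies half of it. Hence

$$Q\le2p(I')+2e^{-nr^2/64}.\tag{12}$$

For fixed $(x_0,y_0)$, the function $(Z,Z')\mapsto M(x,y)$ has rank at most $R$. Apply Lemma 2 to it, raise the exponent $1+|\rho|$ to $1+2r$, and average over $(x_0,y_0)$. Jensen's inequality gives

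$$Q\ge\frac{P^{1+2r}}{64(n+2)^8R^2}-2^{-n}.$$

Combining this with (11), (12), $8^{1+2r}\le64$, and $2^{-n}\le e^{-nr^2/64}$ proves (9). □

The exponent in (9) is close to one, which allows many halvings in succession.

*Theorem 4:* There is $c_0>0$ with the following property. Let $n\ge2$ and $J\ge1$ be integers. Let $M$ have rank at most $R$ on $S\times S$ over any field, and put $\delta=p([0,1/4])$. Suppose that $\delta>0$ and

$$J\ln(nR)+\ln(1/\delta)\le c_0n/J^2.\tag{13}$$

If $[0,1/4]$ is divided into $2^J$ equal intervals, then each such interval $W$ satisfies $p(W)\ge e^{-n/J^2}$.

*Proof:* Let $[0,1/4]=I_0\supset I_1\supset\dots\supset I_J=W$ be successive halves, so that $I_j$ has length $2^{-j-2}$. For $1\le j\le J$, set

$$r_j=2^{-j-1}+\frac1{4J},\qquad\pi_j=\prod_{i\le j}(1+2r_i),\qquad\beta_j=\big(\delta(2\Lambda)^{-j}\big)^{\pi_j},$$

and let $\beta_0=\delta$. Since $\sum_jr_j\le3/4$, we have $1\le\pi_j\le e^{3/2}<5$.

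Condition (13) implies $n/J^2\ge(\ln2)/c_0$. For small $c_0$, this gives $nr_j^2\ge C_0$. Thus Lemma 3 applies to $I_j\subset I_{j-1}$ with $r=r_j$, and its additive loss is at most $\eta=2e^{-n/(1024J^2)}$.

We also have $\ln(2\Lambda)\le30\ln(nR)$. If $151c_0\le1/1024$, then (13) gives

$$\beta_j\ge\big(\delta(2\Lambda)^{-J}\big)^5\ge e^{-150c_0n/J^2}\ge\eta.\tag{14}$$

Now $p(I_0)=\beta_0$, and $p(I_{j-1})\ge\beta_{j-1}$ implies

$$p(I_j)\ge\frac{\beta_{j-1}^{1+2r_j}}\Lambda-\eta=\frac{(2\Lambda)^{\pi_j}}\Lambda\,\beta_j-\eta\ge2\beta_j-\eta\ge\beta_j.$$

By induction and (14), $p(W)\ge\beta_J\ge e^{-n/J^2}$. □

### B. Discounting the Low-Order Bits

We prove a more general form of (3), in which the widths may differ. It says that the lowest $d_j$ bits of register $j$ can be left out when counting precision.

*Theorem 5:* There is $c>0$ with the following property. Consider any $b$-bit accurate kernel, with $n\ge2$ and $b\ge10$, and put $\lambda=\ln(b+k/n)$. If integers $0\le d_j\le w_j$ satisfy

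$$N:=\sum_{j=1}^s(2^{d_j}-1)\le N_0:=\frac{cn}{b^3\lambda},\tag{15}$$

then

$$\sum_{j=1}^s(w_j-d_j)\ge b-4.\tag{16}$$

*Proof:* Suppose that the sum in (16) is at most $b-5$. By averaging, fix the seed so that the error exceeds $2^{-b}$ on a set of $\mu_{[0,1/4]}$-measure at most $e^{-n}$. Reducing operands modulo $2^{w_j}$ lets us assume that they are nonnegative.

The residues $(t_j\bmod2^{d_j})_j$ form at most $2^{\sum_jd_j}\le2^N$ patterns. Choose a pattern $(\tau_j)$, with $0\le\tau_j<2^{d_j}$, whose set $\mathcal E$ of input pairs has $\mu_{[0,1/4]}$-measure $\delta\ge2^{-N}$.

Put $J=b-2$ and divide $[0,1/4)$ into $2^J$ half-open windows of length $2^{-b}$. On $\mathcal E$, the decoder returns at most $2^{b-5}$ values. The $2^{-b}$-neighborhood of each value meets at most three windows. Therefore, at least $5/8$ of the windows are *missed*: the kernel fails on every pair of $\mathcal E$ whose inner product lies in one of them.

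If $N=0$, then $\mathcal E$ contains all pairs. The failure measure is at least $5/8>e^{-n}$, a contradiction. Assume now that $N\ge1$.

By Lucas's theorem, for an integer $m\ge0$, the coefficient $\binom m{2^d-1}$ is odd exactly when $m\equiv-1\pmod{2^d}$. Hence the integer

$$\widetilde M(x,y)=\prod_{j=1}^s\binom{\langle f_j(x),g_j(y)\rangle+2^{d_j}-1-\tau_j}{2^{d_j}-1}\tag{17}$$

is odd exactly on $\mathcal E$. For fixed $y$, it is a polynomial of degree at most $N$ in the $k$ entries of the code of $x$. Its rational rank is thus at most $R=\binom{k+N}N$. All its minors of order $R+1$ vanish, so $M=\widetilde M\bmod2$ has rank at most $R$ over $\mathbb F_2$. The support of $M$ is $\mathcal E$.

It remains to check (13). The function $N\mapsto N\ln(e(1+k/N))$ is increasing. Also, $\lambda>2$ and $k/N_0\le e^{5\lambda}/c$. For $c\le1/e$, we obtain

$$\ln R\le N_0\ln\big(e(1+k/N_0)\big)\le c\big(6+\ln(1/c)\big)\frac n{b^3}.$$

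Since $N_0\ge1$, we have $n/b^3\ge(\ln b)/c\ge1/c$. The function $(\ln z)/z$ decreases for $z\ge e$, so

$$\ln n=3\ln b+\ln\frac n{b^3}\le c\big(3+\ln(1/c)\big)\frac n{b^3}.$$

Finally, $\ln(1/\delta)\le N\le cn/b^3$. As $J\le b$, these estimates give (13) when $c$ is small enough.

Apply Theorem 4 to one missed window. The failure measure is at least $2^{-J}e^{-n/J^2}$. This exceeds $e^{-n}$, because $J\ge8$ and $J\ln2\le c_0n/J^2$ by (13). We have again reached a contradiction. □

For equal widths, take $d=\lfloor\log(1+N_0/s)\rfloor$ and $d_j=\min(w,d)$. Then (15) holds. Since $b-4>0$, inequality (16) forces $w>d$ and

$$w\ge\frac{b-4}s+d\ge\frac{b-4}s+\log\frac{N_0}s-1.$$

This proves (3).

### C. Basic Algorithm and Complexity Bounds

The matching construction first removes large coordinates from both operands.

*Lemma 6:* There are $C_1\ge1$ and maps $u,v:S\to(-1,1)^{3n}$ such that $\langle x,y\rangle=(C_1/n)\langle u(x),v(y)\rangle$ for all $x,y\in S$.

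*Proof:* We use Kashin's theorem in the following form [25], [28, Ch. 6]. There is an absolute constant $\Gamma\ge1$ such that, with probability greater than $1/2$, a uniformly random $2n$-dimensional subspace of $\mathbb R^{3n}$ satisfies $\|z\|_2\le\Gamma\|z\|_1/\sqrt n$ for all its vectors $z$.

By a union bound, there is an orthogonal decomposition $\mathbb R^{3n}=V_0\oplus V_1\oplus V_2$ into $n$-dimensional spaces for which both $V_0\oplus V_1$ and $V_0\oplus V_2$ have this property. Identify $\mathbb R^n$ with $V_0$.

On $V_0\oplus V_2$, the functional $\langle x,\cdot\rangle$ has norm at most $\Gamma/\sqrt n$ with respect to $\|\cdot\|_1$. The Hahn–Banach theorem gives $x'\in x+V_1$ with $\|x'\|_\infty\le\Gamma/\sqrt n$. Likewise, there is $y'\in y+V_2$ with the same bound. In each case, choose the vector of least Euclidean norm. Orthogonality gives $\langle x',y'\rangle=\langle x,y\rangle$. Multiplying both vectors by $\sqrt n/(2\Gamma)$ proves the lemma with $C_1=4\Gamma^2$. □

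Set $b_1=b+\lceil\log(12C_1)\rceil$ and $b_2=b_1+\lceil\log b_1\rceil$. Write $[z]$ for truncation toward zero. For scalars $u,v\in(-1,1)$, let $u_i\in\{-1,0,1\}$ be the $i$th binary digit of $|u|$ multiplied by the sign of $u$. Then

$$\Big|uv-2^{-b_2}\sum_{i=1}^{b_1}u_i\,[2^{b_2-i}v]\Big|\le2^{-b_1}+b_12^{-b_2}\le2^{1-b_1}.\tag{18}$$

Let $T$ be the total of the integer sums in (18) over the $3n$ coordinates from Lemma 6. Then $(C_1/n)2^{-b_2}T$ is within $6C_12^{-b_1}\le2^{-b}$ of $\langle x,y\rangle$. The integer $T$ is a dot product of length $n'=3nb_1$, and Algorithm 1 computes it exactly.

> **Algorithm 1** Dot Product With at Most $s$ Registers
>
> **Input:** Unit vectors $x,y$.
> **Output:** An estimate of $\langle x,y\rangle$ with error at most $2^{-b}$.
>
> 1. Set $h=\min(s,b_2)$, $D=\lceil b_2/h\rceil$, and $G=\lfloor s/h\rfloor$.
> 2. Encode $x$ by the $n'$ ternary digits $u_i$ in (18).
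> 3. Encode $y$ by the $n'$ integers $[2^{b_2-i}v]$, each split into $h$ signed digits in base $2^D$.
> 4. Divide the $n'$ positions into $G$ blocks of size at most $\lceil n'/G\rceil$.
> 5. Accumulate one dot product for each block and each of the $h$ digit positions.
> 6. Recover $T$ by shifting and adding, and return $(C_1/n)2^{-b_2}T$.

There are $Gh\le s$ registers, and the total length is $n'h=O(nb^2)$. Since $s/(2h)\le G\le n'$, each register holds an integer of magnitude less than $2^D\cdot4n'h/s$. Moreover, $D\le b_2/s+1\le b/s+\log b+O(1)$. The width in (4) therefore suffices, and Theorem 1 is proved. □

## IV. Binary Fully Connected Layers

An *XOR/POPCOUNT kernel* uses binary encoders $f_j,g_j:S\to\{0,1\}^{K_j}$. Its decoder receives the $s$ Hamming distances between $f_j(x)$ and $g_j(y)$. In a fully connected layer, the length $K=\sum_jK_j$ is both the number of bits stored per neuron and the number of XORs per output. The $M^3$ has $s=1$ and $\varphi(t)=\cos(\pi t/K)$.

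*Theorem 7:* Let $n\ge2$, $b\ge10$, and $1\le s\le b$.

1) The least length $K$ of a $b$-bit accurate XOR/POPCOUNT kernel with $s$ counts satisfies
$$\Omega(b^{-4}\,n2^{b/s})\le K\le O(b^2\,n2^{b/s}).\tag{19}$$
The upper bound is attained deterministically.

2) Among deterministic kernels with $s=1$, the least length is $\Theta(n2^b)$.

In particular, $\Theta(b/\log b)$ population counts are necessary and sufficient to reach length $nb^{O(1)}$.

### A. Inferring With Several Population Counts

*Proof of Theorem 7, part 1:* For the lower bound, we may assume $K\le n2^b$ and $K_j\ge1$. A Hamming distance equals $\langle f,1-g\rangle+\langle1-f,g\rangle$. It is thus a register of length $2K_j$ and width $w_j=\lceil\log(K_j+1)\rceil$, where $2^{w_j}\le2K_j$.

We have $\lambda=\ln(b+2K/n)\le b$, so $N_1=cn/b^4$ is at most $N_0$. Put $d=\lfloor\log(1+N_1/s)\rfloor$ and $d_j=\min(w_j,d)$. Theorem 5 and the inequality of arithmetic and geometric means give

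$$2^{b-4}\le\prod_j2^{w_j-d_j}\le\prod_j\Big(1+\frac{2K_j}{2^d}\Big)\le\Big(1+\frac{2K}{s2^d}\Big)^s.$$

Since $s2^d\ge N_1/2$ and $(b-4)/s\ge1/2$, it follows that

$$K\ge\frac{N_1}4\big(2^{(b-4)/s}-1\big)=\Omega(b^{-4}n2^{b/s}).$$

For the upper bound, consider integers $U,V$ whose magnitudes are at most the integers $L_1,L_2$. Write $2U$ as a sum of $2L_1$ signs and $2V$ as a sum of $2L_2$ signs. Taking all pairs expresses $4UV$ as a dot product of sign vectors of length $4L_1L_2$. Such a dot product equals its length minus twice a Hamming distance. Sums of products are obtained by concatenation.

Apply this conversion to Algorithm 1, where now $h=s$ and $G=1$. The resulting length is

$$4sn'2^D=O(s\,b^{1+1/s}\,n2^{b/s}).$$

The function $s\mapsto sb^{1/s}$ is convex and is at most $2b$ at both $s=1$ and $s=b$. This proves (19). □

### B. Inferring With One Population Count

For one count, an analytic argument removes the powers of $b$.

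*Lemma 8:* Let $n\ge5$ and $m=\lfloor(n-3)/2\rfloor$. Let $H(x,y)=\sum_i\alpha_iu_i(x)v_i(y)$ be a finite sum of real Borel functions, with $|u_i|,|v_i|\le1$ and $\sum_i|\alpha_i|\le1$. If $F(a)=\mathbf E_{\mu_a}H$ vanishes on a nonempty open subinterval of $[0,1/32]$, then $|F(0)|\le2^{-m}$.

*Proof:* Let $u^{(l)}$ denote the component of $u$ in the spherical harmonics of degree $l$. The Funk–Hecke formula and Laplace's integral [29, Ch. 2] state that

$$\mathbf E_{\mu_a}u(x)v(y)=\sum_{l\ge0}\langle u^{(l)},v^{(l)}\rangle\,G_l(a),\qquad G_l(a)=\mathbf E\big(a+\mathrm i\,\omega\sqrt{1-a^2}\big)^l.$$

Here, inner products of functions use the uniform probability measure, and $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. By the Cauchy–Schwarz inequality, $F=\sum_l\gamma_lG_l$ with $\sum_l|\gamma_l|\le1$.

Put $\theta=1-\omega^2$ and $\zeta(z)=z+\mathrm i\,\omega\sqrt{1-z^2}$. For real $|a|\le1/2$,

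$$|\zeta(a)|=\sqrt{1-\theta(1-a^2)}\le1-3\theta/8.$$

On the complex disc $|z|\le5/8$, we have $|\zeta'(z)|\le2$. Thus $|\zeta|\le1$ on the disc of radius $\theta/8$ about $a$. Cauchy's estimate bounds the $j$th derivative of $\zeta^l$ at $a$ by $j!(8/\theta)^j$, uniformly in $l$.

The variable $\theta$ has the beta distribution with parameters $(n-2)/2$ and $1/2$. For $j\le m$, this gives

$$\mathbf E\,\theta^{-j}=\prod_{i=1}^j\frac{n-1-2i}{n-2-2i}\le2^j.$$

Hence $|G_l^{(j)}|\le j!\,16^j$ on $[-1/2,1/2]$ for all $l$ and all $j\le m$. We may therefore differentiate the series for $F$ termwise $m$ times, and $|F^{(m)}|\le m!\,16^m$.

At a point $a_0$ of the interval where $F$ vanishes, all its derivatives are zero. Taylor's theorem yields $|F(0)|\le(16a_0)^m\le2^{-m}$. □

*Proof of Theorem 7, part 2:* Write $\epsilon=2^{-b}$. The $K+1$ possible outputs must approximate every point of $[-1,1]$, so $K+1\ge2^b$. This proves the lower bound for $n\le4$. Assume now that $n\ge5$.

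For $3\le i\le2^{b-5}$, define

$$T_i=\{\tau\in\{0,\dots,K\}:(i-2)\epsilon<\varphi(\tau)<(i+1)\epsilon\},\qquad P_i(t)=\prod_{\tau\in T_i}\Big(\frac{t-\tau}K\Big)^2.$$

Each $\tau$ belongs to at most three sets $T_i$. Write the code bits as signs $\sigma_l(x),\sigma'_l(y)$. The Hamming distance $t=t(x,y)$ satisfies

$$\frac{t-\tau}K=\Big(\frac12-\frac\tau K\Big)-\frac1{2K}\sum_{l=1}^K\sigma_l(x)\sigma'_l(y).$$

The absolute values of these coefficients sum to at most one. Products preserve this property, so $P_i(t(x,y))$ has the form required by Lemma 8.

If $(i-1)\epsilon<\langle x,y\rangle<i\epsilon$, then accuracy forces $t\in T_i$, and so $P_i(t)=0$. Lemma 8 gives $\mathbf E_{\mu_0}P_i(t)\le2^{-m}$. Under $\mu_0$, we have $\varphi(t)\le\epsilon$, so $t\notin T_i$ and $P_i(t)>0$. By Jensen's inequality,

$$m\ln2\le\mathbf E_{\mu_0}\big[-\ln P_i(t)\big]=2\,\mathbf E_{\mu_0}\sum_{\tau\in T_i}\ln\frac K{|t-\tau|}.$$

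All these terms are nonnegative. Summing over $i$ gives

$$(2^{b-5}-2)\,m\ln2\le6\max_t\sum_{\tau\ne t}\ln\frac K{|t-\tau|}\le12\ln\frac{K^K}{K!}\le12K.\tag{20}$$

Since $m\ge n/6$, we conclude that $K=\Omega(n2^b)$.

For the upper bound, apply Lemma 6 and put $L=2^{\lceil b_1/2\rceil}$. For one pair of coordinates $u,v$, let $U=[L^2u]$ and $V=[L^2v]$. Write $U=LU_1+U_0$ and $V=LV_1+V_0$, with all four digits of magnitude less than $L$. Then

$$\frac{UV}{L^2}=U_1V_1+\frac{U_1V_0}L+\frac{U_0V}{L^2},$$

and the left side is within 2 of $L^2uv$. Truncating the last two terms gives

$$U_1V_1+\sum_{|z|<L}\mathbf 1_{U_1=z}\Big[\frac{zV_0}L\Big]+\sum_{|z|<L}\mathbf 1_{U_0=z}\Big[\frac{zV}{L^2}\Big],\tag{21}$$

where $z$ ranges over integers. This quantity is within 4 of $L^2uv$.

Each product in (21) has one factor depending only on $x$ and one depending only on $y$. The conversion to signs from Section IV-A uses $4L^2$ bits for the first term and at most $8L^2$ for each sum. Concatenating all $3n$ coordinates gives one Hamming distance of length at most $60nL^2=O(n2^b)$. After rescaling, its error is at most $12C_1/L^2\le2^{-b}$. □

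### C. Practical Considerations

*1) Side information.* Quantizers often store scales or correction terms with each vector. Each such bit is a register of width one and length one. Taking $d_j=1$ for it uses one unit of the budget in (15) and adds nothing to (16).

*2) Failure probability.* Suppose a kernel fails with probability at most $\gamma$ per pair, where $0<\gamma\le e^{-2}$. Restricting it to a subspace shows that Theorem 5 and the lower bound in (19) hold with $n$ replaced by $\min(n,\lfloor\ln(1/\gamma)\rfloor)$. For constant $\gamma$, this adds essentially nothing to counting.

*3) Code length.* Some dependence on $k$ in (3) is necessary. Encode $x$ by the indicator vector of a nearest point in a fine net of $S$, and encode $y$ by its rounded inner products with all net points. One register of width $b+O(1)$ then suffices, at exponential length.

*4) Choice of modulus.* The law concerns binary registers, and it fails for hardware that accumulates directly modulo different primes. The integer $T$ in Algorithm 1 is determined by its residues modulo the first $O(b+\log n)$ primes, each of which has $O(\log(b+\log n))$ bits. For fixed $b$ and large $n$, this is far below (3). Methods that accumulate in binary registers and reduce afterward, such as the INT8 version of [7], are covered.

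*5) Fixed weights.* The bounds concern encoders that work for all rows and columns. They do not exclude better codes designed for one trained matrix or one data distribution.

## V. Results

Table I compares the bounds for arbitrary encoders and decoders. The results are asymptotic, and their constants have not been optimized. Theorem 5 improves on counting once $n$ exceeds a constant multiple of $b^3\ln(b+k/n)$.

**TABLE I.** Worst-case cost of $b$ bits of precision. The first row omits additive terms of order $\log b+\log\ln(b+k/n)$.

| Resource | Lower bound from earlier arguments | Lower bound proved here | Construction |
|---|---|---|---|
| Width of $s\le n$ registers | $\max\{b/s,\ \log(n/s)\}$ | $b/s+\log(n/s)$ | $b/s+\log(n/s)$ |
| Length with $s\le b$ population counts | $\Omega(nb+s2^{b/s})$ | $\Omega(b^{-4}n2^{b/s})$ | $O(b^2n2^{b/s})$ |
| Length with one count, deterministic | $\Omega(nb+2^b)$ | $\Omega(n2^b)$ | $O(n2^b)$ |

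The last row gives the worst-case limit of the $M^3$ architecture. Changing the encoders reduces the length from the $O(n4^b)$ of random hyperplanes to $O(n2^b)$. No further change of encoders, and no replacement for the cosine, improves that order.

## VI. Conclusion

Under a worst-case error guarantee, the cost of dimension and the cost of precision add in the width of a binary accumulator, up to the lower order terms in Theorem 1. This holds with arbitrary integer encodings, deliberate overflow, and arbitrary decoding. For XOR/POPCOUNT layers with $s\le b$ counts, it gives the optimal length $n2^{b/s}$ up to powers of $b$.

Two questions remain open here. The first is the exact power of $b$ for two or more counts with arbitrary decoders. The second is the corresponding law at constant failure probability. Our proof finds only an exponentially small set of failing inputs, so that regime needs a further idea.
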